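# Maximin power for testing the equality of two large dimensional covariance matrices and a sharp rank threshold for Fisher matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical tests for the equality of two Gaussian covariance matrices use only the eigenvalues of the Fisher matrix. This reduction rests on invariance under the full linear group, for which the Hunt–Stein theorem fails. This paper determines what the reduction costs when the dimension $p$ is proportional to the total sample size $n$. The first main result gives the exact asymptotic maximin power, among all tests, against any bounded spectrum of $\Sigma_1\Sigma_2^{-1}$ with $\operatorname{rank}(\Sigma_1-\Sigma_2)\le p(1-p/n)$. Linear spectral statistics of the Fisher matrix attain it. The second main result gives the maximin power at any rank when $\Sigma_1\Sigma_2^{-1}$ has all its eigenvalues close to one. It shows that the threshold $p(1-p/n)$ is sharp: above it, there are spectra against which a test built from nested Fisher matrices beats every eigenvalue test, uniformly in the nuisance parameters. As applications, the phase transition of spiked Fisher matrices is shown to be a detection limit for all tests, and the sharp minimax constant of the two-sample problem is obtained.

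## 1 Introduction

Let $S_1,S_2$ be the sample covariance matrices of two independent $p$-dimensional Gaussian samples, of sizes $n_1,n_2$ and with population covariance matrices $\Sigma_1,\Sigma_2$. The likelihood ratio test of
$$H_0:\ \Sigma_1=\Sigma_2,$$
Pillai's trace test and Roy's largest root test all depend on the data through the eigenvalues $\lambda_1,\dots,\lambda_p$ of the *Fisher matrix* $\mathbf F=S_1S_2^{-1}$. The law of these eigenvalues depends only on the spectrum of $T=\Sigma_1\Sigma_2^{-1}$.

Much is known about such tests when $p$ is proportional to $n=n_1+n_2$. Bai et al. [1] and Zheng [20] found the null distribution of *linear spectral statistics* (LSS) $\sum_i f(\lambda_i)$. Zheng, Bai and Yao [21] extended this central limit theorem to general $T$, which gives the power of any LSS test. For $T-I$ of finite rank, Nadakuditi and Silverstein [17] and Wang and Yao [19] located the phase transition of the extreme eigenvalues. For rank one, Johnstone and Onatski [10] found the best power of tests based on the eigenvalues; see [18] for the one-sample problem with several spikes. The recent finite-sample optimality theorem for the two-sample problem in [22] is also restricted to invariant tests.

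These results do not bound the power of a test that uses more than the eigenvalues, such as that of Li and Chen [13]. In the one-sample problem, studied by Cai and Ma [4] and by Hansen, Ploberger and Tong [8], the invariance group is compact, and averaging shows that eigenvalue tests are maximin. In the two-sample problem the group is $GL_p$, which is not amenable. Stein's classical example of the failure of invariance is in fact a comparison of two covariance matrices; see [12, Chapters 6 and 8] and [3]. The power functions obtained from [21] therefore lack a benchmark: how much power can any test guarantee against a given spectrum of $T$, and does the Fisher matrix deliver it?

The main contribution of the paper is an answer to this question, in which the rank of $\Sigma_1-\Sigma_2$ is decisive.

* Up to rank $p(1-p/n)$, the conclusion of the Hunt–Stein theorem holds asymptotically. The maximin power has a closed form and LSS tests attain it. The alternative may contain both large spikes and order $p$ small ones.
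* For every larger proportion of the dimension, the conclusion fails for some spectra. For proportional covariance matrices, the squared signal-to-noise ratio of the maximin test exceeds that of the best eigenvalue test by the factor $1+c^2/\{3(1-c)\}$, where $c=p/n$.

The proofs borrow two classical ideas. One is the reduction by the triangular group, with the weights that Giri and Kiefer [6] used for the local minimaxity of Hotelling's test in fixed dimension. The other is the observation of Kiefer and Schwartz [11] that suitable priors produce determinants. The main new ingredients are a prior supported on an exactly prescribed spectrum, and an averaging lemma that removes the nuisance covariance matrix from the likelihood ratio with error $o_P(1)$.

Section 2 gives the setting and the power of LSS tests. Section 3 states the two main theorems. Section 4 evaluates the maximin power and shows that the threshold is sharp. Section 5 contains applications and Section 6 some remaining questions. All proofs are in Appendix A.

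## 2 The testing problem and the power of linear spectral statistics

The following assumptions are in force throughout.

**Assumption [A]** The observations are independent and real. The first $n_1$ have law $N_p(0,\Sigma_1)$ and the other $n_2$ have law $N_p(0,\Sigma_2)$, with $\Sigma_1,\Sigma_2$ positive definite.

**Assumption [B]** As $n\to\infty$, $p/n_1\to y_1\in(0,\infty)$ and $p/n_2\to y_2\in(0,1)$.

**Assumption [C]** The eigenvalues $\mathbf t=(t_1,\dots,t_p)$ of $T$ lie in $[K^{-1},K]$ for a fixed $K>1$. They may otherwise depend on $n$ in any way.

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. The *maximin power* against $\mathbf t$ is
$$\beta^*(\mathbf t)=\sup_\varphi\ \inf\{\mathbb E_{\Sigma_1,\Sigma_2}\varphi:\ \Sigma_1\Sigma_2^{-1}\text{ has spectrum }\mathbf t\}.$$
The supremum is over all tests with $\mathbb E_{\Sigma,\Sigma}\varphi\le\alpha$ for every $\Sigma$. Let $\beta^F(\mathbf t)\le\beta^*(\mathbf t)$ be the same quantity for tests that depend only on $\lambda_1,\dots,\lambda_p$.

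We use the notation
$$a=\frac{n_1}n,\quad b=\frac{n_2}n,\quad c=\frac pn,\quad \gamma=\sqrt{\frac{ab(1-c)}c},\quad e(t)=\frac{t-1}{at+b},\quad x(t)=\gamma e(t).$$
The numbers $e_i=e(t_i)$ are the eigenvalues of $\bar\Sigma^{-1}(\Sigma_1-\Sigma_2)$, where $\bar\Sigma=a\Sigma_1+b\Sigma_2$. Put $x_i=x(t_i)$, $\pi_k=\sum_ix_i^k$ and
$$\sigma^2(\mathbf t)=\sum_{k\ge1}\frac{\pi_k^2}{2k}=\begin{cases}-\frac12\sum_{i,j}\log(1-x_ix_j),&\max_i|x_i|<1,\\ \infty,&\text{otherwise.}\end{cases}\tag{2.1}$$

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial with $\mathrm{Ch}_k(\cos\theta)=\cos k\theta$, and let
$$g(\lambda)=\frac1{2c\gamma}\Big(\frac{a\lambda}{a\lambda+b}-\nu\Big),\qquad \nu=a+c(b-a).$$
Define $\xi_k$ as $\sqrt{2/k}\sum_i\mathrm{Ch}_k(g(\lambda_i))$ minus its null median. The following preparatory result is deduced from the central limit theorem of [21].

**Proposition 2.1.**

(i) If $\pi_1$ and $\pi_2$ are bounded, then $(\xi_k-\pi_k/\sqrt{2k})_{k\le k_0}\Rightarrow N(0,I)$ for every fixed $k_0$.

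(ii) If $|\pi_1|+\pi_2\to\infty$, then $|\xi_1|+|\xi_2|\to\infty$ in probability.

(iii) In all cases, $\beta^F(\mathbf t)\ge\Phi(\sigma(\mathbf t)-z_\alpha)-o(1)$.

## 3 Maximin power among all tests

The first main result says that no test improves on Proposition 2.1 below a rank threshold.

**Theorem 3.1.** Under Assumptions [A]–[C], suppose that at most $p(1-p/n)$ of the $t_i$ differ from one. Then
$$\beta^*(\mathbf t)=\beta^F(\mathbf t)+o(1)=\Phi(\sigma(\mathbf t)-z_\alpha)+o(1).$$

To describe what happens at larger ranks, introduce the weights
$$w_l=\frac{n(n-p)}{p(n-l)(n-l+1)},\qquad 1\le l\le p.$$
Telescoping gives
$$\sum_lw_l=1,\qquad (n-l+1)w_l+\sum_{j>l}w_j=\frac np.\tag{3.1}$$

For a fixed integer $m$, cut the variables into blocks $I_i=\{p_{i-1}+1,\dots,p_i\}$, where $p_i=\lfloor ip/m\rfloor$. Let $r_i=|I_i|$ and $\bar w_i=\sum_{l\in I_i}w_l$, and let $P_i$ be the coordinate projection on $I_i$. For a symmetric matrix $E$, let $\mu(E)$ be the vector with coordinates
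$$\mu_i=\frac{\gamma\operatorname{tr}P_iE}{\sqrt{2\bar w_i}},\qquad \mu_{ij}=\frac{\gamma^2\|P_iEP_j\|_F^2}{\sqrt{2(1+\delta_{ij})\bar w_i\bar w_j}},\qquad 1\le i\le j\le m.$$
Let $\mathcal K_m(\mathbf t)$ be the set of all $\mu(E)$ with $E$ having eigenvalues $e_1,\dots,e_p$. For a set $\mathcal K$, let $\beta^G(\mathcal K)$ be the maximin power at level $\alpha$ for testing $N(0,I)$ against $\{N(\mu,I):\mu\in\mathcal K\}$ from one observation.

**Theorem 3.2.** Under Assumptions [A]–[C], suppose that $\max_i|t_i-1|\to0$, with no condition on the rank. Then $\beta^F(\mathbf t)=\Phi(\sigma(\mathbf t)-z_\alpha)+o(1)$, whereas for every $m$,
$$\limsup_{n\to\infty}\big|\beta^*(\mathbf t)-\beta^G(\mathcal K_m(\mathbf t))\big|\le C/m.$$
The constant $C$ depends only on $y_1,y_2,\alpha$.

The statistics that achieve this power are explicit. Put $W_s=n_sS_s$, let $W=W_1+W_2=LL^\top$ be the Cholesky factorization, and set
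$$B=L^{-1}W_1L^{-\top},\qquad\tilde B=B-aI.$$
The eigenvalues of $B$ are $a\lambda_i/(a\lambda_i+b)$. Its leading $j\times j$ block is the same matrix computed from the first $j$ variables. Let $A_i$ be the diagonal matrix equal to $1$ before $I_i$, to $(n-p_{i-1})/r_i$ on $I_i$, and to $0$ after $I_i$. The tests are functions of
$$Z_i=\operatorname{tr}A_i\tilde B,\qquad Z_{ij}=\operatorname{tr}A_i\tilde BA_j\tilde B-(b-a)(Z_i+Z_j).\tag{3.2}$$
In particular, the $Z_i$ are linear combinations of the centered Pillai traces of nested sets of variables.

**Remark 3.1.** The Cauchy–Schwarz inequality gives $|\mu(E)|^2\ge\pi_1^2/2+\pi_2^2/4$, which is the part of the signal seen by the Fisher eigenvalues. Equality requires $E$ to be spread over the variables in proportion to the weights $w_l$. A projection of rank $r$ can have diagonal $(rw_l)$ exactly when $rw_p\le1$, that is, when $r\le p(n-p+1)/n$. This is the source of the threshold.

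## 4 Evaluation of the maximin power and sharpness of the threshold

Write $d\prec v$ if $d$ is a convex combination of permutations of $v\in\mathbb R^p$. Define
$$\mathcal I(v)=\min_{d\prec v}\sum_l\frac{d_l^2}{w_l},\qquad \sigma_*^2(\mathbf t)=\frac12\mathcal I(x_1,\dots,x_p)+\frac14\big\{2\mathcal I(x_1^2,\dots,x_p^2)-\pi_2^2\big\}.$$
We have $\mathcal I(v)\ge(\sum_lv_l)^2$, with equality if and only if $(\sum_lv_l)w\prec v$.

**Proposition 4.1.** If $\max_i|t_i-1|\to0$, then $\beta^*(\mathbf t)\ge\Phi(\sigma_*(\mathbf t)-z_\alpha)-o(1)$. If $\sum_i(t_i-1)^2\to0$, then
$$\beta^*(\mathbf t)=\Phi(\sigma_*(\mathbf t)-z_\alpha)+o(1).$$

In the next statement $c$ stands for the limit of $p/n$.

**Corollary 4.1.** Suppose that exactly $r$ of the $x_i$ are nonzero, where $r/p\to\varrho\in(1-c,1]$. Fix $\tau>0$ and put
$$\mathcal G=\frac{4u_0^3-3u_0^4-(1-c)^3}{3c(1-c)\varrho^2},\qquad u_0=1-\sqrt{c(1-\varrho)}.$$
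Then $\mathcal G>1$, and the following hold.

(i) If the nonzero $x_i$ equal $\tau/r$, then
$$\beta^F\to\Phi(\tau/\sqrt2-z_\alpha),\qquad\beta^*\to\Phi(\tau\sqrt{\mathcal G/2}-z_\alpha).$$

(ii) If half of them equal $\tau/\sqrt r$ and half equal $-\tau/\sqrt r$, then
$$\beta^F\to\Phi(\tau^2/2-z_\alpha),\qquad\liminf\beta^*\ge\Phi(\tau^2\sqrt{2\mathcal G-1}/2-z_\alpha).$$

Thus the proportion $1-c$ in Theorem 3.1 cannot be increased. Part (ii) shows that the loss also occurs at Frobenius distance of order one from the null hypothesis.

## 5 Applications to high-dimensional statistical analysis

### 5.1 Signal detection in noise with unknown covariance

The Hunt–Stein reduction may use badly conditioned covariance matrices. For alternatives of bounded rank these are not needed. Let $\mathcal C$ be any set of positive definite matrices containing all those with spectrum in $[1-c,1]$.

**Proposition 5.1.** Restrict both hypotheses to $\bar\Sigma\in\mathcal C$. If the number of $t_i\ne1$ is bounded, the maximin power is still $\Phi(\sigma(\mathbf t)-z_\alpha)+o(1)$.

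In the limit, $|x(t)|<1$ is the subcritical condition of [17, 19]:
$$|(1-y_2)t-1|<\sqrt{y_1+y_2-y_1y_2}.$$
Hence no test, invariant or not, detects finitely many fixed subcritical spikes with uniformly vanishing errors. For one spike, the envelope that [10] obtained for eigenvalue tests is the maximin power among all tests.

### 5.2 The sharp minimax constant

**Proposition 5.2.** Fix $\delta>0$ and restrict both hypotheses to $\bar\Sigma\in\mathcal C$. Against the set of all pairs satisfying [C] and
$$\|\bar\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\bar\Sigma^{-1/2}\|_F\ge\delta,$$
the maximin power is
$$\Phi\Big(\frac{n_1n_2(n-p)}{2n^2p}\,\delta^2-z_\alpha\Big)+o(1).$$
It is approached by rejecting when $\xi_2>z_\alpha$ or $|\xi_1|+|\xi_2|$ exceeds a large constant.

### 5.3 Inference on a scale parameter

Section 5.2 of [21] inverts LSS tests to obtain confidence intervals in a parametric model $T=T(\theta)$. Consider $T(\theta)=\theta I$. After rescaling the first sample, testing a value of $\theta$ against a larger value at distance of order $1/p$ is Corollary 4.1(i) with $\varrho=1$. Here
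$$\mathcal G=1+\frac{c^2}{3(1-c)},$$
which is unbounded as $c\to1$. For example, take $c=0.8$ and $\alpha=0.05$. At an alternative where the best eigenvalue test has limiting power $0.50$, a weighted sum of nested Pillai traces has limiting power about $0.76$, for every $\Sigma_2$.

## 6 Concluding remarks

The maximin power has been determined for all spectra of rank at most $p(1-p/n)$, and for all spectra that are uniformly close to one. One case remains: rank above the threshold together with some $t_i$ bounded away from one. There we have only the lower bound of Proposition 2.1(iii). The results also assume Gaussian populations. Finally, $\beta^*(\mathbf t)$ is an envelope, and the test that attains it depends on $\mathbf t$.

## A Appendix: Proofs

It suffices to prove each claim along a further subsequence of an arbitrary subsequence. We therefore assume that bounded deterministic quantities converge. A test of limiting size at most $\alpha+\epsilon$ can be brought to level $\alpha$ by multiplying it by $\alpha/(\alpha+2\epsilon)$, at a cost in power of at most $2\epsilon/\alpha$.

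We write $\mathbb P_0$ for the law with $\Sigma_1=\Sigma_2=I$. Densities are taken with respect to $\mathbb P_0$, and probabilistic statements refer to $\mathbb P_0$ unless another law is named. The symbol $\|\cdot\|$ is the operator norm.

### A.1 Known results and useful identities

**(F1) Fisher matrices** ([21, Theorems 2.1 and 3.1], real Gaussian case). Let $H_p$ be the empirical distribution of $\mathbf t$. Let $\mathcal U$ be the limiting spectral distribution of $\mathbf F$, evaluated at the finite-sample parameters $(p/n_1,p/n_2,H_p)$. Put
$$\Psi(z)=\int\frac z{z-\lambda}\,d\mathcal U(\lambda),\qquad\psi(\omega)=\int\frac\omega{\omega-t}\,dH_p(t).$$
With $\omega=-m_0(z)$ in the notation of [21], the defining equations read
$$\Psi=\psi(\omega),\qquad\omega=\Omega(z,\Psi):=z\,\frac{1-(c/b)\Psi}{1-c/a+(c/a)\Psi},\tag{A.1}$$
and $\omega<0$ for $z<0$. Suppose $H_p\to H$. For functions $f$ analytic near $[0,\infty)$, the variables $\sum_if(\lambda_i)-p\int f\,d\mathcal U$ have a joint Gaussian limit depending only on $(y_1,y_2,H)$. Its covariance is
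$$-\frac1{2\pi^2}\oint\!\!\oint\frac{f_1(z_1)f_2(z_2)}{(\omega_1-\omega_2)^2}\,d\omega_1\,d\omega_2.\tag{A.2}$$
Under $H_0$, analyticity near the limiting support suffices [20]. By the uniform boundedness principle, $f$ may be replaced by analytic functions converging uniformly to $f$ on a fixed complex neighbourhood.

**(F2) Extreme eigenvalues** ([19, Theorem 3.1]). Suppose that boundedly many $t_i$ differ from one and $\limsup\max|x_i|<1$. Then $\max_ig(\lambda_i)\le1+o_P(1)$. If $y_1<1$, also $\min_ig(\lambda_i)\ge-1-o_P(1)$.

**(F3) Triangular reduction** ([12, Chapter 8], [3]). The group of lower triangular matrices with positive diagonal is solvable, so the Hunt–Stein theorem applies to it. Together with sufficiency, this shows that $\beta^*$ is unchanged if tests are restricted to functions of the maximal invariant $B$. Every alternative with spectrum $\mathbf t$ is equivalent under this group to
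$$(\Sigma_1,\Sigma_2)=(I+bE,\ I-aE),\tag{A.3}$$
where $E$ is symmetric with eigenvalues $e_i$.

Under $\mathbb P_0$, $L$ and $B$ are independent. The entries of $L$ are independent, with $L_{ll}^2\sim\chi^2_{n-l+1}$ and $L_{jl}\sim N(0,1)$ for $j>l$. The matrix $\tilde B$ is the leading $p\times p$ block of $J=\Pi-aI_n$, where $\Pi$ is a uniformly distributed projection of rank $n_1$. Note that $\operatorname{tr}J=0$, $J^2=abI+(b-a)J$ and $\mathbb EJ_{kl}^2=O(1/n)$.

**(F4) Real second order freeness** ([16]). For deterministic, bounded, traceless diagonal matrices of order $n$, put $\langle A,A'\rangle=n^{-1}\operatorname{tr}AA'$. The centered variables of the forms $\operatorname{tr}AJ$ and $\operatorname{tr}A_1JA_2J$ are asymptotically jointly Gaussian. The two families are asymptotically uncorrelated, and up to $o(1)$,
$$\operatorname{Cov}(\operatorname{tr}AJ,\operatorname{tr}A'J)=2ab\langle A,A'\rangle,$$
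$$\operatorname{Cov}(\operatorname{tr}A_1JA_2J,\operatorname{tr}A_1'JA_2'J)=2(ab)^2\{\langle A_1,A_1'\rangle\langle A_2,A_2'\rangle+\langle A_1,A_2'\rangle\langle A_2,A_1'\rangle\}.$$

**(F5) Functional inequalities.** Haar measure on a product of special orthogonal groups of orders comparable to $n$ satisfies a logarithmic Sobolev inequality with constant $C/n$ [15]. This gives Gaussian concentration of Lipschitz functions, the Poincaré inequality $\operatorname{Var}f\le Cn^{-1}\mathbb E|\nabla f|^2$, and the bound $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{C|\nabla f|^2/n}$ of [2].

For a function of a standard Gaussian vector, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. By [5], its total variation distance from the normal law with the same mean and variance is at most
$$C(\mathbb E|\nabla f|^4\,\mathbb E\|\nabla^2f\|^4)^{1/4}/\operatorname{Var}f.$$

**Identities under $H_0$.** A subscript $0$ refers to $T=I$. Put $\zeta=x(\omega_0(z))$ and $v(z)=az/(az+b)$. Then $\Psi_0=\omega_0/(\omega_0-1)=b+\gamma/\zeta$. With $s=\gamma/\zeta$, equation (A.1) gives
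$$v(z)=\frac{(b+s)\{a(1-c)+cs\}}s,\qquad1-v(z)=\frac{(s-a)\{b(1-c)-cs\}}s.$$
Therefore
$$g(z)=\tfrac12(\zeta+\zeta^{-1}).\tag{A.4}$$
So $g$ maps the continuous part of the support of $\mathcal U_0$ onto $[-1,1]$. The kernel in (A.2) is invariant under Möbius maps. Evaluating it in the variable $\zeta$ shows that the LSS of $\sum_kf_k\mathrm{Ch}_k(g)$ has limiting null variance
$$\tfrac12\sum_kkf_k^2.\tag{A.5}$$

For $e=e(t)$, $x=\gamma e$ and $\theta=(1+be)(1-ae)$, direct expansion gives
$$\frac{v(\lambda)}{(1-c)(1+be)}+\frac{1-v(\lambda)}{(1-c)(1-ae)}-1=\frac{c\{1+x^2-2xg(\lambda)\}}{(1-c)\theta}.\tag{A.6}$$
If $|x|<1$, this is positive for $|g(\lambda)|\le1$. At $\lambda=0$ it equals $(at+c-a)/(1-c)$, which is positive when $p\ge n_1$. It is thus positive on the whole support of $\mathcal U_0$. Moreover,
$$\int\frac{d\mathcal U_0(\lambda)}{1+x^2-2xg(\lambda)}=\frac1\theta.\tag{A.7}$$
For small $x$, this follows by integrating
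$$\frac z{z-\lambda}=v(z)+\frac{v(z)(1-v(z))}{v(z)-v(\lambda)}$$
at $\zeta=1/x$. Positivity allows analytic continuation to every $t>0$ with $|x(t)|<1$.

### A.2 Proof of Proposition 2.1

Let $z_0=-b/a$, the pole of $g$. By (A.4) and $\omega_0(z_0)<0$, we have $\zeta(z_0)=\infty$, that is, $\omega_0(z_0)=z_0$. Differentiating (A.1) gives
$$\{1-\psi_0'(\omega_0)\,\partial_\Psi\Omega\}\,\omega_0'=\omega_0/z.\tag{A.8}$$
Both factors on the left are therefore nonzero near $z_0$.

(i) Here $\sum(t_i-1)$ and $\sum(t_i-1)^2$ are bounded. Thus $H_p\to\delta_1$, and uniformly near $z_0$ we have $p(\psi-\psi_0)=O(1)$ and $\Psi-\Psi_0\to0$. Linearizing (A.1) and using (A.8),
$$\frac{p(\Psi-\Psi_0)(z)}z=\frac{\omega_0'}{\omega_0}\,p(\psi-\psi_0)(\omega_0)+o(1)=\frac d{dz}\sum_i\log\frac{\omega_0-t_i}{\omega_0-1}+o(1).$$
Integrate from $z_0$ to $z$. The ratio $(z-\lambda)/(z_0-\lambda)$ equals $1-2g(\lambda)/\zeta+\zeta^{-2}$ times a factor free of $\lambda$. Also $1-x_i/\zeta=(\omega_0-t_i)/\{(\omega_0-1)(at_i+b)\}$. Hence, uniformly for large $|\zeta|$,
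$$p\int\log(1-2g/\zeta+\zeta^{-2})\,d(\mathcal U-\mathcal U_0)=\sum_i\log(1-x_i/\zeta)+o(1).$$
The logarithm on the left is $-2\sum_k\mathrm{Ch}_k(g)\zeta^{-k}/k$. Comparing coefficients gives
$$p\int\mathrm{Ch}_k(g)\,d(\mathcal U-\mathcal U_0)=\pi_k/2+o(1).$$
Now apply (F1) and (A.5).

(ii) Let $\Delta=\sum_{k=1}^2|\int g^k\,d(\mathcal U-\mathcal U_0)|$. The values $\Psi(z_0)$ and $\Psi'(z_0)$ are integrals of polynomials of degree at most two in $g$, so they are within $O(\Delta)$ of their null values. If $\Delta$ is small, (A.1) gives the same for $\omega(z_0)$ and $\omega'(z_0)$.

The derivatives of $\psi$ are uniformly bounded near $z_0$, and $\omega_0'(z_0)\ne0$. So $\psi(z_0)$ and $\psi'(z_0)$ are also within $O(\Delta)$ of their null values. This pair is an invertible affine function of $(\pi_1,\pi_2)/p$. Hence $|\pi_1|+\pi_2\le Cp\Delta$, a bound that is trivial when $\Delta$ is not small. Thus $p\Delta\to\infty$, and the tightness in (F1) proves (ii).

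(iii) In case (ii) the claim is immediate. In case (i), the test based on $\sum_{k\le k_0}\pi_k\xi_k/\sqrt{2k}$ has the claimed power with (2.1) truncated at $k_0$. If $\lim\max|x_i|<1$, the tail of (2.1) is uniformly geometric. Otherwise $\liminf\pi_{2k}\ge1$ for every $k$, and the truncated sums diverge. Let $k_0\to\infty$. ∎

### A.3 Three lemmas on likelihood ratios

The first lemma treats many small departures from $H_0$. Let $P_1,\dots,P_m$ be any mutually orthogonal projections with ranks $r_i$ comparable to $n$. Put $D=bW_1-aW_2$ and $D_2=b^2W_1+a^2W_2$. The Wick ordering of $\operatorname{tr}P_iDP_jD$ in the Gaussian data is
$$Q_{ij}=\operatorname{tr}P_iDP_jD-\operatorname{tr}(r_jP_i+r_iP_j+2\delta_{ij}P_i)D_2+\text{const},$$
with the constant chosen so that $\mathbb E_0Q_{ij}=0$. Suppose $\Sigma_s=I+\Delta_s$, with $\|\Delta_s\|_F$ and $\operatorname{tr}P_i\Delta_s$ bounded. Wick's formula then gives
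$$\mathbb E\operatorname{tr}P_iD=nab\operatorname{tr}P_i(\Delta_1-\Delta_2),\qquad\mathbb EQ_{ij}=(nab)^2\|P_i(\Delta_1-\Delta_2)P_j\|_F^2+O(n).\tag{A.9}$$

**Lemma A.1.** Let $E$ be symmetric and supported on the range of $\sum P_i$, with $\|E\|\to0$. Suppose that $s_i=\operatorname{tr}P_iE$ and $s_{ij}=\|P_iEP_j\|_F^2$ are bounded. Let $\bar\ell$ be the density of (A.3), averaged over independent uniform rotations of the ranges of the $P_i$. Put
$$Q=\sum_i\frac{s_i}{2r_i}\operatorname{tr}P_iD+\sum_{i,j}\frac{s_{ij}}{4r_ir_j}Q_{ij},\qquad v=\lim\Big\{\frac{nab}2\sum_i\frac{s_i^2}{r_i}+\frac{(nab)^2}4\sum_{i,j}\frac{s_{ij}^2}{r_ir_j}\Big\}.$$
Then $\bar\ell$ is uniformly integrable, $Q\Rightarrow N(0,v)$, and $\log\bar\ell=Q-v/2+o_P(1)$.

**Proof.** *Step 1: the law of $Q$.* Counting monomials with distinct indices gives $\operatorname{Var}Q\to v$. Up to a constant, $Q$ is the trace of a polynomial with bounded coefficients in $X/\sqrt n$, its transpose and bounded deterministic matrices, where $X$ is the data matrix. Its gradient is $O(1)$ and its Hessian has norm $O(1/n)$, in all moments. So $Q\Rightarrow N(0,v)$ by (F5).

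Couple the alternative with the null by multiplying the two samples by $\Sigma_s^{1/2}$. The resulting change in $Q$ has gradient $O(\|E\|)$, hence vanishing variance. Its mean tends to $v$ by (A.9). Since $Q$ is invariant under the rotations, $Q\Rightarrow N(v,v)$ under the mixture.

*Step 2: the second moment.* Let $E'=OEO^\top$, with $O$ uniform on $\prod_iSO(r_i)$, and let $\epsilon=\|E\|$. Gaussian integration gives
$$\mathbb E_0\bar\ell^{\,2}=\mathbb E\exp\Big\{\sum_{k\ge1}\frac{n_1b^{2k}+n_2a^{2k}}{2k}\operatorname{tr}(EE')^k\Big\}.\tag{A.10}$$
Put $f=n\operatorname{tr}EE'$ and $G=n\|EE'\|_F^2$. The first term of the exponent is $abf/2$. For $k\ge2$ we have $n|\operatorname{tr}(EE')^k|\le\epsilon^{2k-4}G$.

The mean $\mathbb EG=n\sum_i(\operatorname{tr}P_iE^2)^2/r_i$ is bounded, and $\sqrt G$ is $2\sqrt n\,\epsilon^2$-Lipschitz in $O$. By concentration, every fixed exponential moment of $G$ is bounded. The same holds for $f$ by (F5), because $|\nabla f|^2\le4nG$ and $\mathbb Ef=n\sum s_i^2/r_i$. The integrand in (A.10) is therefore uniformly integrable, and the terms with $k\ge3$ vanish in probability.

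Decompose $E=\sum_i(s_i/r_i)P_i+\sum_{i\le j}E^{ij}$. Here $E^{ij}=P_iEP_j+P_jEP_i$ for $i<j$, and $E^{ii}$ is the traceless part of the $i$-th diagonal block. These components lie in inequivalent irreducible representations of the rotation group. Schur orthogonality gives, in an adapted basis,
$$\operatorname{Cov}(E'_{kl},E'_{k'l'})=O(n^{-2})(\delta_{kk'}\delta_{ll'}+\delta_{kl'}\delta_{lk'})+O(n^{-3})\delta_{kl}\delta_{k'l'},$$
with coefficients depending only on the blocks. It follows that $\mathbb E\,n\operatorname{tr}(EE')^2=O(1/n)$. By the Poincaré inequality, the variance of $n\operatorname{tr}(EE')^2$ is at most $C\epsilon^4\mathbb EG$. So the term $k=2$ vanishes too.

It remains to find the law of $f$. We have $f-\mathbb Ef=\sum_{i\le j}f_{ij}$, where $f_{ij}=n\operatorname{tr}(E^{ij}OE^{ij}O^\top)$. Schur orthogonality gives
$$\operatorname{Var}f=2n^2\sum_{i,j}\frac{s_{ij}^2}{r_ir_j}+o(1).$$
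We prove normality by the eigenfunction method of [14]. Each $f_{ij}$ is an eigenfunction of the Laplacian, with eigenvalue $-\kappa_{ij}$ and $\kappa_{ij}$ comparable to $n$. Put $\Upsilon=\langle\nabla f,\sum\nabla f_{ij}/\kappa_{ij}\rangle$. Integration by parts gives
$$\mathbb E(f-\mathbb Ef)e^{\mathrm iuf}=\mathrm iu\,\mathbb E\Upsilon e^{\mathrm iuf},\qquad\mathbb E\Upsilon=\operatorname{Var}f.$$
The variable $\Upsilon$ is a bounded linear combination of terms $n\operatorname{tr}(P_kCP_kC')$, where $C,C'$ are commutators of the form $[E^{ij},OE^{ij}O^\top]$. Its gradient is at most $Cn\epsilon^2\sum_{i\le j}\|E^{ij}OE^{ij}O^\top\|_F$, so $\operatorname{Var}\Upsilon=O(\epsilon^4)$. Solving the differential equation for the characteristic function shows that $f$ is asymptotically normal. Hence $\mathbb E_0\bar\ell^{\,2}\to e^v$.

*Step 3: identification,* as in Janson [9]. By Step 2, $\bar\ell$ is uniformly integrable. Let $(\ell_\infty,Q_\infty)$ be a weak limit of $(\bar\ell,Q)$. Step 1 gives $\mathbb E[\ell_\infty\mid Q_\infty]=e^{Q_\infty-v/2}$, whose second moment is $e^v$. Since $\mathbb E\ell_\infty^2\le e^v$, we get $\ell_\infty=e^{Q_\infty-v/2}$. ∎

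The second lemma treats large spikes. Fix $k$ and ratios $t_1,\dots,t_k\in[K^{-1},K]$, possibly equal to one, with $\limsup\max_j|x_j|<1$. For an orthonormal frame $U=(u_1,\dots,u_k)$, let $\ell_U$ be the density of the pair defined by
$$\Sigma_1u_j=(1-c)(1+be_j)u_j,\qquad\Sigma_2u_j=(1-c)(1-ae_j)u_j,\qquad\Sigma_1=\Sigma_2=I\ \text{ on }U^\perp.\tag{A.11}$$
The factor $1-c$ leaves the ratios $t_j$ unchanged. It is chosen so that the averaged density splits into a function of $\mathbf F$ and a function of $W$.

**Lemma A.2.** Let $\ell^{\rm sp}$ be the average of $\ell_U$ over a uniform frame. Let $S^{\rm sp}$ and $V^{\rm sp}$ be
$$-\frac12\sum_{j\le k}\sum_{i\le p}\log\{1+x_j^2-2x_jg(\lambda_i)\}\qquad\text{and}\qquad-\frac k2\log\det W,$$
each centered at its null median. (The first is set to zero when undefined.) Then $\ell^{\rm sp}$ is uniformly integrable, and for bounded constants $\kappa_n$,
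$$\log\ell^{\rm sp}=S^{\rm sp}+V^{\rm sp}+\kappa_n+o_P(1).$$

**Proof.** Up to a deterministic factor, $\ell_U=\exp(-\frac12\sum_ju_j^\top M_ju_j)$. By (A.6),
$$M_j=\frac c{(1-c)\theta_j}W^{1/2}(1+x_j^2-2x_jY)W^{1/2},\qquad Y=\frac{W^{-1/2}W_1W^{-1/2}-\nu I}{2c\gamma},$$
and $Y$ has eigenvalues $g(\lambda_i)$. By (F2) and the remarks after (A.6), the spectra of all $M_j/n$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. This holds under both $\mathbb P_0$ and the mixture. We work on this event.

We use a Gaussian representation of the spherical integral, in the spirit of [7]. Let $\Gamma$ be the Gram matrix of $k$ independent vectors with laws $N(0,M_j^{-1})$. Let $\phi_n$ be the density of $\sqrt n(\Gamma-I_k)$ given the data. The polar decomposition of Lebesgue measure on $p\times k$ matrices gives
$$\ell^{\rm sp}=C_n\,\phi_n(0)\prod_j(\det M_j)^{-1/2},\tag{A.12}$$
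with $C_n$ deterministic.

Put $\mathcal M=\bigoplus M_j$. The characteristic function of $\sqrt n\,\Gamma$ at a symmetric matrix $\Xi$ is
$$\det\{I-2\mathrm i\sqrt n\,\mathcal M^{-1/2}(\Xi\otimes I)\mathcal M^{-1/2}\}^{-1/2}.$$
The symmetric matrix inside has norm $O(\|\Xi\|/\sqrt n)$, and at least $p$ singular values of that order. The modulus is therefore at most $(1+C^{-1}\|\Xi\|^2/n)^{-p/4}$. Fourier inversion shows that $\phi_n(0)\le C$. By dominated convergence, $\phi_n(0)$ converges to a positive constant if the mean of $\sqrt n(\Gamma-I)$ tends to zero and its covariance has a nonsingular limit. The distinct entries of $\Gamma$ are uncorrelated, with
$$\mathbb E\Gamma_{jl}=\delta_{jl}\operatorname{tr}M_j^{-1},\qquad\operatorname{Var}\Gamma_{jl}=(1+\delta_{jl})\operatorname{tr}M_j^{-1}M_l^{-1}.$$

Under $\mathbb P_0$, $Y$ and $W$ are independent and orthogonally invariant. Asymptotic freeness shows that $n\operatorname{tr}M_j^{-1}M_l^{-1}$ converges in probability to a positive constant. The Poincaré inequality for the eigenvectors of $W$ gives
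$$\operatorname{tr}M_j^{-1}=\frac{(1-c)\theta_j}c\cdot\frac1p\operatorname{tr}(1+x_j^2-2x_jY)^{-1}\cdot\operatorname{tr}W^{-1}+O_P(1/n)=1+O_P(1/n).$$
The last equality uses (F1), (A.7) and $\operatorname{tr}W^{-1}=c/(1-c)+O_P(1/n)$. So (A.12) gives the expansion, for some constants $\kappa_n$.

Both $S^{\rm sp}$ and $V^{\rm sp}$ are tight under $\mathbb P_0$. Since $\mathbb E_0\ell^{\rm sp}=1$, the $\kappa_n$ are bounded above. Now couple the mixture with $\mathbb P_0$ by multiplying the samples by $\Sigma_s^{1/2}$. This changes $M_j$ by a matrix of rank at most $4k$. By interlacing and the spectral bounds, it changes $\log\det M_j$ by $O_P(1)$.

By (A.12) and $\phi_n(0)\le C$, the density $\ell^{\rm sp}$ is thus bounded in probability under the mixture. This is equivalent to uniform integrability under $\mathbb P_0$, which in turn forces $\kappa_n$ to be bounded below. ∎

The third lemma passes from the density of the data to the density of $B$.

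**Lemma A.3.** Let $\Theta=(\Theta_1,\dots,\Theta_m)$ be random symmetric matrices and $V$ a real random variable, jointly independent of $B$. Assume that:

* the law of $\Theta$ is invariant under simultaneous conjugation by diagonal sign matrices;
* each moment of $\|\Theta_i\|$ is bounded;
* $\max_{i,l}\operatorname{Var}(\Theta_i)_{ll}\to0$.

For bounded deterministic coefficients, put
$$f(\Theta,B)=\sum_i\kappa_i\operatorname{tr}\Theta_i\tilde B+\sum_{i,j}\kappa_{ij}\operatorname{tr}\Theta_i\tilde B\Theta_j\tilde B,\qquad R=f(\Theta,B)-f(\mathbb E\Theta,B)+V.$$
Let $\ell$ be uniformly integrable densities with $\log\ell=S+R+o_P(1)$. Suppose that $R$ is tight, $S$ is a function of $B$, and $S\Rightarrow N(0,v)$. Then
$$\log\mathbb E[\ell\mid B]=S-v/2+o_P(1).$$

**Proof.** Let $\chi$ be smooth and bounded, with bounded derivative. We first show that $h(B)=\mathbb E[\chi(R)\mid B]$ has vanishing variance. By the Poincaré inequality it suffices to prove $\mathbb E\|\nabla h\|_F^2=o(n)$. The gradient is a bounded combination of the matrices
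$$\mathbb E[\chi'(R)(\Theta_i-\bar\Theta_i)\mid B],\qquad\mathbb E[\chi'(R)(\Theta_i\tilde B\Theta_j-\bar\Theta_i\tilde B\bar\Theta_j)\mid B],$$
where $\bar\Theta_i=\mathbb E\Theta_i$ is diagonal.

Consider a matrix of the second kind, and write $\Theta,\Theta'$ for $\Theta_i,\Theta_j$. Let $N$ be the average of $\Theta\tilde B\Theta'$ over all sign conjugations of $(\Theta,\Theta')$. Its entries are
$$N_{kl}=\tilde B_{kl}(\Theta_{kk}\Theta'_{ll}+\Theta_{kl}\Theta'_{kl})\quad(k\ne l),\qquad N_{kk}=\sum_l\tilde B_{ll}\Theta_{kl}\Theta'_{kl}.$$
We have $\mathbb E\tilde B_{kl}^2=O(1/n)$ and $\sum_l|\Theta_{kl}\Theta'_{kl}|\le\|\Theta\|\|\Theta'\|$. With the assumption on the diagonal entries, this gives
$$\mathbb E\|N-\bar\Theta\tilde B\bar\Theta'\|_F^2\le Cn^{-1}\{o(p^2)+p\}=o(n).$$

For the remaining part, fix $B$ and a matrix $A$ with $\|A\|_F=1$. Let $\mathbf e_l$ be the $l$-th coordinate vector and $\Theta^\circ$ the off-diagonal part of $\Theta$. Flipping the $l$-th sign adds $-2(\mathbf e_l\mathbf e_l^\top\Theta^\circ+\Theta^\circ\mathbf e_l\mathbf e_l^\top)$ to $\Theta$, and similarly for $\Theta'$. The change in $\operatorname{tr}A\Theta\tilde B\Theta'$ is a sum of boundedly many terms. Each is at most $|AM\mathbf e_l|$ times a polynomial in $\|\Theta\|,\|\Theta'\|$, where
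$$M\in\{I,\ \Theta^\circ,\ \Theta\tilde B,\ \Theta\tilde B\Theta'^\circ\}.$$
Since $\sum_l|AM\mathbf e_l|^2\le\|M\|^2$, the Efron–Stein inequality for the signs gives $\mathbb E[\{\operatorname{tr}A(\Theta\tilde B\Theta'-N)\}^2\mid B]\le C$. Taking the supremum over $A$ after applying Cauchy–Schwarz yields
$$\|\mathbb E[\chi'(R)(\Theta\tilde B\Theta'-N)\mid B]\|_F\le C.$$
Matrices of the first kind are handled in the same way, with $N$ the diagonal part of $\Theta_i$. Hence $\operatorname{Var}h\to0$.

Now choose such functions $\chi_j$ with $0\le\chi_j(u)\le e^u$ and $\chi_j(u)=e^u$ for $u\le j$. Tightness and uniform integrability give
$$\lim_j\limsup_n\mathbb E|\ell-\chi_j(S)\chi_j(R)|=0.$$
So $\mathbb E[\ell\mid B]$ is approximated in $L^1$ by $\chi_j(S)\,\mathbb E\chi_j(R)$. Taking expectations shows that $\lim_j\lim_n\mathbb E\chi_j(R)=e^{-v/2}$, which proves the lemma. ∎

We will apply this lemma to $Q$, with $\Theta_i=L^\top P_iL/n$. Since
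$$D=L\tilde BL^\top,\qquad D_2=L\{abI+(b-a)\tilde B\}L^\top,$$
$Q$ has the form $f(\Theta,B)$ plus a function of $\Theta$. Extend $\mathbb E\Theta_i$ by zeros to order $n$, and put
$$H_i=(n/r_i)\,\mathbb E\Theta_i-I_n.$$
This matrix is traceless. Using $J^2=abI+(b-a)J$, we find that $f(\mathbb E\Theta,B)$ equals, up to a constant and $O_P(1/n)$, the centered version $q$ of
$$\frac12\sum_is_i\operatorname{tr}H_iJ+\frac14\sum_{i,j}s_{ij}\operatorname{tr}H_iJH_jJ.\tag{A.13}$$

One special case is central. If $m=1$ and $\mathbb E\Theta_1=(r_1/p)I_p$, then $\operatorname{tr}H_1J=c^{-1}\operatorname{tr}\tilde B$ and $\operatorname{tr}(H_1J)^2=c^{-2}\operatorname{tr}(B-\nu I)^2+\text{const}$. In that case $q$ is an LSS:
$$q=\frac{\gamma s_1}{\sqrt2}\,\xi_1+\frac{\gamma^2s_{11}}2\,\xi_2+o(1).\tag{A.14}$$

### A.4 Proof of Theorem 3.1

By Proposition 2.1(iii), only the upper bound on $\beta^*$ is needed, and we may assume that $\sigma(\mathbf t)$ is bounded. Then $\pi_1,\pi_2$ are bounded and $\limsup\max|x_i|<1$. Order the $x_i$ by decreasing modulus, so that $|x_{k+1}|\le C/\sqrt k$.

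**Step 1: the prior.** Let $r=\lfloor p(n-p)/n\rfloor$, so that $e_i=0$ for $i>r$ and $rw_l\le1$ for all $l$. By the Schur–Horn theorem there is a projection of rank $r$ with diagonal $(rw_l)$. Let $P$ be its conjugate by a uniformly random diagonal sign matrix.

Fix $k$, and let $U$ be an independent uniform $k$-frame. Let $P'$ be the projection on $\operatorname{range}(P)\cap U^\perp$, which has rank $r-k$ almost surely. Define $(\Sigma_1,\Sigma_2)$ on three orthogonal subspaces:

* on the span of $U$, by (A.11) with $t_1,\dots,t_k$;
* on the range of $P'$, by (A.3), where $E$ has eigenvalues $e_{k+1},\dots,e_r$ and uniformly rotated eigenvectors;
* on the remaining subspace, by $\Sigma_1=\Sigma_2=I$.

Every such pair has spectrum exactly $\mathbf t$. By (F3), $\beta^*$ is at most the power of the best test of $\mathbb P_0$ against this mixture based on $B$.

**Step 2: flattening the small eigenvalues.** Replace $e_{k+1},\dots,e_r$ by numbers with the same sum $s_1$ and the same sum of squares $s_{11}$, but with maximum modulus tending to zero. We claim that this changes the mixture in total variation by at most $\delta_k+o(1)$, where $\delta_k\to0$ as $k\to\infty$.

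It suffices to work on the range of $P'$. Write $E=\bar eI+E^\circ$, where $\bar e=s_1/(r-k)=O(1/n)$ for fixed $k$. The pair (A.3) differs by $O(1/n)$ in Frobenius norm from
$$\big((1+b\bar e)(I+bE^\circ),\ (1-a\bar e)(I-aE^\circ)\big).$$
The Kullback–Leibler divergence between the two data laws is thus $O(1/n)$. Rescaling the samples preserves total variation, so we may assume $s_1=0$ in proving the claim.

If the claim failed, it would fail along a sequence with $k\to\infty$ and $k/n\to0$. Along it, Lemma A.1 applies to both mixtures with the same $Q$ and $v$. Their densities are uniformly integrable and their difference tends to zero in probability, a contradiction. From now on $k$ is fixed and we use the flattened prior.

**Step 3: the density of the data.** Given $(P,U)$, the density is $\ell_U\bar\ell$, where $\bar\ell$ is the density of Lemma A.1 for the single projection $P'$. Let $Q'$ be the corresponding statistic. Let $Q$ be the statistic with the same $s_1,s_{11}$ and with $P$ in place of $P'$.

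Let $\tilde{\mathbb P}$ be the joint law under which $(P,U)$ has its prior law and the data have density $\ell_U$. Under $\tilde{\mathbb P}$ the data on the range of $P'$ are standard Gaussian. So $\bar\ell$ is uniformly integrable under $\tilde{\mathbb P}$ and equals $e^{Q'-v/2}+o_{\tilde P}(1)$.

Each term of $Q-Q'$ contains either the rank $k$ factor $P-P'$ or a coefficient $O(1/n)$. By the Gaussian Poincaré inequality, its variance given $(P,U)$ is $O(1/n)$. By (A.9), its conditional mean is a polynomial with bounded coefficients in the entries of $U^\top PU$, up to $O(1/n)$. Since $U^\top PU-(r/p)I_k\to0$ in probability, $Q-Q'$ converges in $\tilde{\mathbb P}$-probability to a constant. Thus, for a constant $\kappa$,
$$\lim_{j\to\infty}\limsup_n\tilde{\mathbb E}\,\big|\bar\ell-\min(e^{Q+\kappa},j)\big|=0.$$

Let $\ell$ be the mixture density given $P$ alone. Since $Q$ does not involve $U$, integrating out $U$ gives
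$$\lim_{j\to\infty}\limsup_n\mathbb E_0\big|\ell-\ell^{\rm sp}\min(e^{Q+\kappa},j)\big|=0.$$
By Lemma A.2 and the tightness of $Q$, the density $\ell$ is uniformly integrable, and
$$\log\ell=S^{\rm sp}+V^{\rm sp}+Q+\text{const}+o_P(1).$$

**Step 4: the density of $B$.** Put $\Theta=L^\top PL/n$. The laws of $L$ and $P$ are invariant under sign conjugation, and hence so is the law of $\Theta$. Given $P$, the entry $\Theta_{ll}=|PL\mathbf e_l|^2/n$ has variance $O(1/n)$. By (3.1), its conditional mean is
$$\frac rn\Big\{(n-l+1)w_l+\sum_{j>l}w_j\Big\}=\frac rp.$$
Therefore $\mathbb E\Theta=(r/p)I_p$, and (A.14) applies. The variable $V^{\rm sp}$ is a function of $L$. Lemma A.3 now shows that the log density of $B$ is $S-\sigma_k^2/2+o_P(1)$. Here $S=S^{\rm sp}+q$ is an LSS and $\sigma_k^2$ is its limiting null variance.

Since $-\frac12\log(1+x^2-2xg)=\sum_jx^j\mathrm{Ch}_j(g)/j$, formula (A.5) gives
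$$\sigma_k^2=\lim_n\Big\{\frac{\pi_1^2}2+\frac{\pi_2^2}4+\sum_{j\ge3}\frac1{2j}\Big(\sum_{i\le k}x_i^j\Big)^2\Big\}.$$
The Neyman–Pearson lemma and Step 2 yield
$$\limsup\beta^*(\mathbf t)\le\Phi(\sigma_k-z_\alpha)+\delta_k.$$
Finally, $|\sum_{i>k}x_i^j|\le\pi_2|x_{k+1}|^{j-2}$ for $j\ge3$. Hence $\sigma_k\to\lim_n\sigma(\mathbf t)$ as $k\to\infty$. ∎

### A.5 Proof of Theorem 3.2

**Step 1: eigenvalue tests.** By Proposition 2.1(iii), we need only an upper bound, and only when $\pi_1,\pi_2$ are bounded. Then $\sigma^2=\pi_1^2/2+\pi_2^2/4+o(1)$. Apply Lemma A.1 with the single projection $I$. Replace $(L,B)$ by $(LO,O^\top BO)$, where $O$ is an independent uniform orthogonal matrix. The two components remain independent, and $\Theta=O^\top L^\top LO/n$ satisfies the assumptions of Lemma A.3 with $\mathbb E\Theta=I$.

By (A.14), the log density of $O^\top BO$ is asymptotically $N(-\sigma^2/2,\sigma^2)$. Every eigenvalue test is a function of $O^\top BO$, so the Neyman–Pearson lemma gives the bound.

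**Step 2: the limit experiment.** Take the coordinate blocks of Section 3. The matrices $\Theta_i=L^\top P_iL/n$ satisfy the assumptions of Lemma A.3. By (F3),
$$H_i=\frac1{r_i}\sum_{l\in I_i}\operatorname{diag}(h_l),\qquad h_l=(\underbrace{0,\dots,0}_{l-1},\,n-l,\,-1,\dots,-1)\in\mathbb R^n.$$
The vectors $h_l$ are orthogonal, with $|h_l|^2=(n-l)(n-l+1)$. Let $\bar H_i$ be obtained by averaging $H_i$ within each block. Then $\bar H_i=A_i-I_n$, with $A_i$ extended by zeros. Direct calculation gives
$$ab\langle\bar H_i,\bar H_j\rangle=ab\langle\bar H_i,H_j\rangle=\frac{\gamma^2\delta_{ij}}{\bar w_i},\qquad ab\langle H_i,H_j\rangle=\frac{\gamma^2\rho_i\delta_{ij}}{\bar w_i},\qquad\rho_i=\frac{\bar w_i}{r_i^2}\sum_{l\in I_i}\frac1{w_l}.$$
The number $\rho_i$ is the ratio of the arithmetic and harmonic means of the weights in $I_i$. These weights vary by a factor $1+O(1/m)$, so $1\le\rho_i\le1+Cm^{-2}$.

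Let $\eta$ be the vector of the variables $\operatorname{tr}H_iJ$ and $\operatorname{tr}H_iJH_jJ$, $i\le j$, standardized under $H_0$. Define $\bar\eta$ in the same way from the $\bar H_i$. Both are functions of $B$, and $\bar\eta$ is the standardized vector (3.2). Let $\Lambda$ be diagonal, with entries the limits of $\sqrt{\rho_i}$ and $\sqrt{\rho_i\rho_j}$. By (F4), $\eta$ and $\bar\eta$ are asymptotically jointly Gaussian, each standard, with cross-covariance $\Lambda^{-1}$.

Let $E$ be any sequence of matrices with eigenvalues $e_i$. There are two cases to consider.

(a) Suppose $\mu(E)\to\mu$. Mix (A.3) over rotations within the blocks. By Lemmas A.1 and A.3 and formula (A.13), the log density of $B$ is
$$\langle\Lambda\mu,\eta\rangle-\tfrac12|\Lambda\mu|^2+o_P(1).\tag{A.15}$$
Le Cam's third lemma gives $\bar\eta\Rightarrow N(\mu,I)$ under the mixture. A block rotation of the data conjugates $B$ by a block orthogonal matrix, which leaves $\bar\eta$ unchanged. So the same limit holds under (A.3) itself.

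(b) Suppose $|\mu(E)|\to\infty$. Along a subsequence there is an $i$ for which the leading $p_i\times p_i$ block of $E$ has diverging trace or Frobenius norm. Apply Proposition 2.1(ii) to the first $p_i$ variables. Their statistics $\xi_1,\xi_2$ are affine functions of $\bar\eta$ with bounded coefficients, because the traceless part of the projection of $\mathbb R^n$ on the first $p_i$ coordinates lies in the span of $\bar H_1,\dots,\bar H_i$. Hence $|\bar\eta|\to\infty$ in probability.

**Step 3: lower bound on $\beta^*$.** Let $\varphi_n$ be maximin Gaussian tests for $\mathcal K_m(\mathbf t)$, and let $\varphi$ be a weak-star limit. Their power functions converge locally uniformly. Given $\epsilon>0$, set $\varphi$ equal to one outside a large ball, and approximate the result in Lebesgue $L^1$. This gives a continuous test $\varphi'$, equal to one outside a compact set, with size at most $\alpha+\epsilon$ and power everywhere at least that of $\varphi$ minus $\epsilon$.

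By (a) and (b), the limiting power of $\varphi'(\bar\eta)$ along any sequence (A.3) is at least $\lim\beta^G(\mathcal K_m)-\epsilon$. By (F3) these sequences cover all alternatives. So $\liminf\{\beta^*-\beta^G(\mathcal K_m)\}\ge0$.

**Step 4: upper bound on $\beta^*$.** Let $\varphi_n(B)$ be maximin tests, and let $(\varphi_\infty,\eta_\infty)$ be a weak limit of $(\varphi_n,\eta)$ under $\mathbb P_0$. The Gaussian test $\varphi(\eta_\infty)=\mathbb E[\varphi_\infty\mid\eta_\infty]$ has size at most $\alpha$. By (A.15), its power at $N(\Lambda\mu,I)$ is at least $\lim\beta^*$, for every finite limit point $\mu$ of the sets $\mathcal K_m(\mathbf t)$.

The dimension of $\eta$ is $O(m^2)$. The total variation distance between $N(\Lambda\mu,I)$ and $N(\Lambda\mu,\Lambda^2)$ is therefore at most $C\|\Lambda^2-I\|_F\le C/m$. In the experiment $N(\mu,I)$, use the test $\varphi(\Lambda\,\cdot)$, set equal to one outside a large ball. Its size is at most $\alpha+C/m$. Its power along any sequence in $\mathcal K_m(\mathbf t)$, bounded or not, is asymptotically at least $\lim\beta^*-C/m$. Adjusting the level gives $\limsup\{\beta^*-\beta^G(\mathcal K_m)\}\le C/m$. ∎

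### A.6 Proofs of Proposition 4.1 and Corollary 4.1

Let $d(\mathcal K)$ be the distance from the origin to a compact set $\mathcal K$. The linear test directed at the nearest point of the convex hull, together with the Neyman–Pearson lemma, gives
$$\Phi(d(\operatorname{conv}\mathcal K)-z_\alpha)\le\beta^G(\mathcal K)\le\Phi(d(\mathcal K)-z_\alpha).\tag{A.16}$$
Let $\mathcal I_m(v)$ be the minimum over $d\prec v$ of $\sum_i(\sum_{l\in I_i}d_l)^2/\bar w_i$. Cauchy–Schwarz gives $\mathcal I_m\le\mathcal I$. Averaging $d$ within blocks preserves $d\prec v$, so $\mathcal I\le(1+Cm^{-2})\mathcal I_m$.

Take a point of $\operatorname{conv}\mathcal K_m(\mathbf t)$. Let $s_i$ and $s_{ij}$ be the corresponding averages of $\gamma\operatorname{tr}P_iE$ and $\gamma^2\|P_iEP_j\|_F^2$. By the Schur–Horn theorem, the $s_i$ are block sums of a vector $d\prec(x_l)$. Likewise, the row sums $s_{i\cdot}=\sum_js_{ij}$ are block sums of a vector $d'\prec(x_l^2)$. Project the symmetric kernel $s_{ij}/(\bar w_i\bar w_j)$ on the additive functions in $L^2(\bar w\otimes\bar w)$. This gives
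$$\sum_{i,j}\frac{s_{ij}^2}{\bar w_i\bar w_j}\ge2\sum_i\frac{s_{i\cdot}^2}{\bar w_i}-\pi_2^2.$$
Hence $d(\operatorname{conv}\mathcal K_m)^2\ge(1-Cm^{-2})\sigma_*^2$. Theorem 3.2 and (A.16), with $m\to\infty$, prove the lower bound.

If $\sum(t_i-1)^2\to0$, all the coordinates $\mu_{ij}$ vanish in the limit. Every $d\prec(x_l)$ is the diagonal of some $\gamma E$, so
$$d(\mathcal K_m)^2=\tfrac12\mathcal I_m(x_1,\dots,x_p)+o(1)\le\sigma_*^2+o(1).$$
This proves Proposition 4.1.

For the corollary it suffices to show that $\mathcal I(v)\to\mathcal G$ when $v$ has $r$ entries equal to $1/r$ and the others zero. The constraints are $0\le d_l\le1/r$ and $\sum d_l=1$. The minimizer is $d_l=\min(\kappa w_l,1/r)$ for some $\kappa$. In the variable $u=1-l/n\in[1-c,1]$,
$$nw_l\to\frac{1-c}{cu^2},\qquad nd_l\to\frac1{\varrho c}\min(1,u_0^2/u^2).$$
The condition of total mass one reads $c-(1-u_0)^2=\varrho c$, which gives the stated $u_0$. The limit of $\mathcal I(v)$ is
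$$\frac1{c(1-c)\varrho^2}\Big\{\frac{u_0^3-(1-c)^3}3+u_0^3(1-u_0)\Big\}=\mathcal G.$$
Since $\varrho>1-c$, we have $u_0>1-c$, so the two limiting densities differ. Strict inequality in Cauchy–Schwarz gives $\mathcal G>1$. ∎

### A.7 Proofs of Propositions 5.1 and 5.2

In Proposition 5.1, the lower bound on the power is Proposition 2.1(iii). For the upper bound we may assume that $\sigma$ is bounded. Use the prior (A.11) on the alternative. On the null hypothesis, use the same prior with every $e_j$ replaced by zero. Under both priors, $\bar\Sigma=I-cUU^\top\in\mathcal C$.

By Lemma A.2, both mixtures are mutually contiguous with $\mathbb P_0$. The term $V^{\rm sp}$ cancels from their log likelihood ratio, which is $S^{\rm sp}+\text{const}+o_P(1)$. Under the null mixture the Fisher eigenvalues have their null law, so $S^{\rm sp}$ is asymptotically $N(0,\sigma^2)$. Contiguity forces the constant to be $-\sigma^2/2+o(1)$. The Neyman–Pearson lemma completes the proof.

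For Proposition 5.2, apply Proposition 5.1 to the spectrum with $k$ values $e_i=\delta/\sqrt{2k}$ and $k$ values $e_i=-\delta/\sqrt{2k}$. It satisfies [C] for large $k$, and $\sigma\to\gamma^2\delta^2/2$ as $k\to\infty$. This gives the upper bound, since $\gamma^2=n_1n_2(n-p)/(n^2p)$.

Conversely, every alternative in the class has $\pi_2\ge\gamma^2\delta^2$. If $\pi_1,\pi_2$ are bounded, Proposition 2.1(i) shows that the stated test has power at least $\Phi(\gamma^2\delta^2/2-z_\alpha)-o(1)$. If $|\pi_1|+\pi_2\to\infty$, its power tends to one by Proposition 2.1(ii). Its limiting size tends to $\alpha$ as the large constant increases. ∎
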